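# A Short Proof of Stability and Zeno Exclusion for Event-Triggered Optimal Attitude Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin et al. stated that a dynamic event-triggered optimal controller stabilizes the consensus error of a rigid body network without Zeno behavior. In this paper, both conclusions are derived from one bound on the accumulated cost. As in their proof, the attitudes stay in their chart, the drift grows at most linearly, the controller is Lipschitz, and the Hamilton-Jacobi-Bellman (HJB) identity holds along the solution with the neighbors' inputs held. The state weight and the initial trigger variable must be positive, and the relative threshold must be below one. Examples show that these three restrictions cannot be dropped. Inter-event times are bounded below on every bounded time interval. The same lemma gives short proofs of corrected forms of their two learning theorems: policy iteration with frozen neighbors and uniformly Lipschitz policies, and ultimate boundedness with bounded critic residuals and, for the weights, excitation and a step-size bound.

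**Index Terms.** Attitude consensus, event-triggered control, Zeno behavior, reinforcement learning.

## I. Introduction

Optimal attitude consensus asks a network of rigid bodies to synchronize at a small performance cost. Jin, Mao, Kocarev, Liang, Wang and Tang [1] proposed an event-triggered controller for this task. Their central theorem, in Section III-B of [1], asserts that the augmented consensus error is asymptotically stable and that Zeno behavior is excluded. Stability is argued with a Lyapunov function. The inter-event times are then estimated with the comparison lemma, in two situations that depend on whether a neighbor triggers.

The triggering mechanism goes back to Girard [2], who bounds the inter-event times of a single loop by reduction to Tabuada's static rule [3]. Yi et al. [4] adapted it to first-order networks, combining a Lyapunov function with a separate Zeno argument by contradiction. The closest work in method is that of Zhang and Li [5] on linear plants. They read the trigger as an integral constraint and obtain stability from the small-gain theorem. They then exclude Zeno behavior by variation of constants, the Cauchy-Schwarz inequality and contradiction. Baloul et al. [6] treat infinite-dimensional linear plants, again with separate arguments for the two properties.

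In this paper, we keep the control term of the cost, which [1] discards. The cost then bounds the $L^2$ norms of both the error and its derivative, and this gives stability, convergence and Zeno exclusion together. The exponential lower bound on the trigger variable comes from [2], [4], and Lemma 1 is the classical $L^2$ form of Barbălat's lemma [7]. The main contributions are as follows.

1) The central theorem of [1] is proved from one elementary lemma in three short steps (Theorem 1). Its hypotheses are Assumptions 1 and 2, the chart condition and the HJB identity used in [1], together with $Q_i>0$, $y_i(0)>0$ and $\varpi_i<1$. The printed statement omits the last three and is false without them. The proof needs no coercivity of the value function, no case distinction and no relation among the trigger gains. It also yields an explicit cost bound.

2) Lemma 1 is applied to the two learning theorems of [1]. Policy iteration converges for frozen neighbors and uniformly Lipschitz policies (Theorem 2). Under the critic bounds of [1], the error is uniformly ultimately bounded (UUB). So are the weights, given excitation and a step-size bound (Theorem 3).

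Section II fixes the notation, and Section III describes the problem. Section IV contains the proofs. Section V examines the hypotheses and conclusions, and is not used in the proofs. Section VI concludes.

## II. Preliminaries

### A. Notations

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|x\|_R^2=x^\top Rx$. A vector without an agent index stacks the vectors of all agents. Differential relations hold between events.

### B. Graph Theory

The $N\ge2$ bodies communicate over a strongly connected digraph with weights $a_{ij}\ge0$ and neighbor sets $\mathcal N_i=\{j:a_{ij}>0\}$. Its Laplacian $\mathcal L=[l_{ij}]$ has entries $l_{ii}=\sum_{j\in\mathcal N_i}a_{ij}$ and $l_{ij}=-a_{ij}$ for $j\ne i$.

## III. Event-Triggered Optimal Attitude Consensus

### A. Optimal Attitude Consensus

The model is that of [1]. Body $i$ has modified Rodrigues parameters $\sigma_i$, angular velocity $\omega_i$, inertia $J_i$ and torque $\tau_i$. They satisfy

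$$\dot\sigma_i=G(\sigma_i)\omega_i,\qquad J_i\dot\omega_i=-\omega_i\times J_i\omega_i+\tau_i,\tag{1}$$

$$\dot\tau_i=-2\tau_i+\sum_j l_{ij}\,g(\tau_j)\hat u_j,\tag{2}$$

where $G(\sigma)=\frac12\big(\sigma^\times+\sigma\sigma^\top+\frac{1-\|\sigma\|^2}{2}I\big)$, $g(\tau)=\operatorname{diag}(\cos^2\tau^1,\cos^2\tau^2,\cos^2\tau^3)$, and $\hat u_j$ is the applied input. As in [1], the rotation angles are taken to remain below $\pi$, so that $\|\sigma_i\|<1$.

For gains $\alpha_i>0$, put $\delta_i=\sum_j l_{ij}(\omega_j+\alpha_i\sigma_j)$ and $e_i=[\delta_i^\top,\tau_i^\top]^\top$. Then

$$\dot e_i=X_i+\sum_j l_{ij}Y_j\hat u_j,\qquad X_i=\begin{bmatrix}\dot\delta_i\\-2\tau_i\end{bmatrix},\quad Y_j=\begin{bmatrix}0\\g(\tau_j)\end{bmatrix}.\tag{3}$$

Here $X_i$ is a function of the network state, and $\|Y_j\|\le1$. In the theorem of [1], consensus means asymptotic stability of (3). Section V-C compares this with pairwise agreement of the attitudes.

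*Assumption 1:* Along the solution, $\|X_i\|\le X_M\|e_i\|$.

For $Q_i>0$ and $R_i>0$, the running costs are

$$r_i=\|e_i\|_{Q_i}^2+\|\hat u_i\|_{R_i}^2,\qquad r=\sum_i r_i .$$

The value function $V_i^*(e_i)$ is $C^1$, nonnegative and zero at the origin. The optimal controller is

$$u_i^*=-\tfrac12 l_{ii}R_i^{-1}Y_i^\top\nabla V_i^*.\tag{4}$$

### B. Dynamic Event-Triggered Mechanism

Let $t_i^0=0$. On $[t_i^h,t_i^{h+1})$, body $i$ applies $\hat u_i=u_i^*(e_i(t_i^h))$, and its measurement error is $E_i=e_i(t_i^h)-e_i$.

*Assumption 2:* Along the solution, $\|\hat u_i-u_i^*(e_i)\|\le P\|E_i\|$ for some $P>0$.

Put $b_i=\lambda_{\max}(R_i)P^2$, and define

$$s_i=\varpi_i\lambda_{\min}(Q_i)\|e_i\|^2-b_i\|E_i\|^2,\qquad \dot y_i=-\gamma_iy_i+\kappa_is_i,\tag{5}$$

where $\gamma_i>0$ and $\kappa_i,\varpi_i\ge0$. For $\theta_i>0$, the instant $t_i^{h+1}$ is the end of the longest interval starting at $t_i^h$ on which

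$$y_i+\theta_is_i\ge0.\tag{6}$$

A solution can end in finite time only through an accumulation of events. Indeed, finitely many events give bounded inputs and torques, while $\frac{d}{dt}\|J_i\omega_i\|\le\|\tau_i\|$ and $\|\sigma_i\|<1$.

The Hamiltonian of body $i$, against the inputs that its neighbors apply, is

$$H_i(u)=\|e_i\|_{Q_i}^2+\|u\|_{R_i}^2+(\nabla V_i^*)^\top\Big(X_i+l_{ii}Y_iu-\sum_{j\in\mathcal N_i}a_{ij}Y_j\hat u_j\Big).$$

The HJB identity is

$$H_i(u_i^*)=0\quad\text{along the solution.}\tag{7}$$

This is the form in which optimality enters the proof in [1], namely equation (25) there. Example 1 explains why it has to be a hypothesis on the solution. By (4), $H_i(u)=H_i(u_i^*)+\|u-u_i^*\|_{R_i}^2$. Taking $u=\hat u_i$ and using Assumption 2 gives

$$\dot V_i^*+r_i=\|\hat u_i-u_i^*\|_{R_i}^2\le b_i\|E_i\|^2.\tag{8}$$

## IV. Main Results

### A. Stability and Zeno Exclusion

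Let $\lambda>0$ be the smallest eigenvalue among all $Q_i$ and $R_i$, and put $C=(1+X_M^2+\|\mathcal L\|^2)/\lambda$.

**Lemma 1.** *Suppose that Assumption 1 holds and that $\int_I r\,dt\le M$ on an interval $I$. Then $\int_I\|e\|^2dt\le CM$, and for $t,t'\in I$,*

$$\|e(t)\|^2\le\|e(t')\|^2+CM,\qquad \|e(t)-e(t')\|^2\le CM\,|t-t'|.\tag{9}$$

*If $I=[0,\infty)$, then $e(t)\to0$.*

*Proof:* By (3), $\|\dot e\|\le X_M\|e\|+\|\mathcal L\|\|\hat u\|$. Hence

$$\Big|\frac{d}{dt}\|e\|^2\Big|\le\|e\|^2+\|\dot e\|^2\le Cr.$$

Integration gives the first two bounds, and the Cauchy-Schwarz inequality gives the third. On $[0,\infty)$, both $\|e\|^2$ and its derivative are integrable, so $\|e\|^2\to0$. ∎

**Theorem 1.** *Let $Q_i>0$, $y_i(0)>0$ and $\varpi_i<1$. Consider a solution of (1)–(6) along which Assumptions 1 and 2 and identity (7) hold. Put*

$$c_i=\kappa_i+\gamma_i\theta_i,\qquad M_i=\frac{V_i^*(e_i(0))+y_i(0)/c_i}{1-\varpi_i},\qquad M=\sum_iM_i.$$

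*Then the solution exists for all $t\ge0$, the cost satisfies $\int_0^\infty r_i\,dt\le M_i$, and the following conclusions hold.*

*1) The error dynamics is asymptotically stable: $(e,y)\to0$, and*

$$\|e(t)\|^2\le\|e(0)\|^2+CM,\qquad 0<y_i(t)\le y_i(0)+\kappa_iM_i,$$

*where both upper bounds tend to zero with $(e(0),y(0))$.*

*2) Zeno behavior is excluded: for every finite $t_i^{h+1}$,*

$$t_i^{h+1}-t_i^h\ge\frac{y_i(0)}{\theta_ib_iCM}\exp\Big(-\frac{c_i}{\theta_i}\,t_i^{h+1}\Big).\tag{10}$$

*Proof:* Let $[0,T)$ be the maximal interval of existence.

*Step 1 (cost).* By (5), $\dot y_i/c_i$ is a convex combination of $-y_i/\theta_i$ and $s_i$, with weights $\gamma_i\theta_i/c_i$ and $\kappa_i/c_i$. Rule (6) says that $-y_i/\theta_i\le s_i$. Therefore

$$-y_i/\theta_i\le\dot y_i/c_i\le s_i.$$

The left inequality gives $y_i(t)\ge y_i(0)\exp(-c_it/\theta_i)>0$. The right one, with (8) and (5), gives

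$$\dot V_i^*+r_i\le\varpi_ir_i-s_i\le\varpi_ir_i-\dot y_i/c_i.\tag{11}$$

Integrating and using $V_i^*,y_i\ge0$, we obtain $\int_0^Tr_i\,dt\le M_i$. Thus Lemma 1 applies on $[0,T)$.

*Step 2 (events).* Just before the reset at $t_i^{h+1}$, (6) is an equality. By (5) and (9),

$$y_i(t_i^{h+1})\le\theta_ib_i\|e_i(t_i^{h+1})-e_i(t_i^h)\|^2\le\theta_ib_iCM\,(t_i^{h+1}-t_i^h).$$

This proves (10). Hence events cannot accumulate, and $T=\infty$.

*Step 3 (stability).* Lemma 1 gives the claims about $e$. The claims about $y_i$ follow from $\dot y_i\le-\gamma_iy_i+\kappa_ir_i$ and $\int_0^\infty r_i\,dt\le M_i$. ∎

*Remark 1:* The restrictions $\kappa_i\le\frac12$ and $\theta_i\ge(1-\kappa_i)/\gamma_i$ of [1] are not needed. The value $\varpi_i=1$ is also covered whenever Assumption 2 holds with some $P_0<P$. Multiplying $s_i$ and $y_i$ by $P_0^2/P^2$ leaves the events unchanged and replaces $(\varpi_i,P)$ by $(P_0^2/P^2,P_0)$.

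*Remark 2:* The bound on the total cost uses only the sum of (8) over $i$. Hence convergence and Zeno exclusion also follow if some nonnegative $C^1$ function $V$ of the whole network state satisfies $\dot V+r\le\sum_ib_i\|E_i\|^2$. In that case (7) is not required.

### B. Convergence of Policy Iteration

The convergence argument in Section IV-A of [1] freezes the neighbors and treats policy evaluation as an identity in the state. We prove that version, and make no claim about evaluation at a single sampled state.

Drop the agent index and write $\dot e=X(e)+lY(e)u$, where $X$ includes the frozen neighbors. The iteration on $\mathbb R^6$ is

$$\begin{aligned}&(\nabla V^{h+1})^\top(X+lYu^h)+\|e\|_Q^2+\|u^h\|_R^2=0,\\ &u^{h+1}=-\tfrac12lR^{-1}Y^\top\nabla V^{h+1}.\end{aligned}\tag{12}$$

Its monotonicity is classical [8]; see [9] for a recent convergence analysis.

**Theorem 2.** *Let $Q>0$, and let $X$ be locally Lipschitz with $\|X(e)\|\le X_M\|e\|$. Let $(V^h,u^h)$ satisfy (12), and let $(V^*,u^*)$ be a fixed point of (12). Suppose that all these functions vanish at $0$, that the value functions are $C^1$ and nonnegative, and that the policies are $P$-Lipschitz. Then $V^h\to V^*$ and $u^h\to u^*$ pointwise.*

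*Proof:* Each policy has finite cost by (12). By the proof of Lemma 1, its trajectories are square integrable and tend to $0$. Put $D_h=\|u^{h+1}-u^h\|_R^2$. Completing the square gives, along any input $u$,

$$\dot V^{h+1}+\|e\|_Q^2+\|u\|_R^2=\|u-u^{h+1}\|_R^2-D_h.$$

The same identity for the fixed point shows that $V^{h+1}\ge V^*$. Integrate from a state $x$, first under $u^{h+1}$ and then under $u^*$:

$$V^{h+1}(x)-V^{h+2}(x)=\int_0^\infty D_h\,dt,\tag{13}$$

$$V^{h+1}(x)-V^*(x)+\int_0^\infty\|u^*-u^{h+1}\|_R^2\,dt=\int_0^\infty D_h\,dt.\tag{14}$$

All integrands are Lipschitz in $t\in[0,1]$, uniformly in $h$. If such integrals tend to zero, so do the integrands at $t=0$.

By (13), $V^h(x)$ decreases to a limit, and hence $D_h(x)\to0$ for every $x$. Since $D_h(e)\le4\lambda_{\max}(R)P^2\|e\|^2$, the right side of (14) tends to zero by dominated convergence. Both nonnegative terms on its left therefore tend to zero, which proves both claims. ∎

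### C. Boundedness with a Critic Network

In the implementation of [1], $V_i^*$ in (4) is replaced by $\hat W_i^\top\phi_i(e_i)$. Let $W_i$ be the constant target weight, and put

$$p_i=\frac{d}{dt}\phi_i(e_i),\qquad z_i=\frac{p_i}{1+\|p_i\|^2},\qquad \epsilon_i=r_i+W_i^\top p_i.$$

For a learning rate $\ell>0$, the weight error $\tilde W_i=\hat W_i-W_i$ changes only at events, where

$$\tilde W_i^+=(I-\ell z_iz_i^\top)\tilde W_i-\frac{\ell\epsilon_i}{1+\|p_i\|^2}\,z_i.\tag{15}$$

*Assumption 3 [1]:* Along the solution, $\|W_i\|\le W_M$, $\|\phi_i\|\le\phi_M$ and $|\epsilon_i|\le\epsilon_M$.

**Theorem 3.** *Let $Q_i>0$, and let Assumptions 1 and 3 hold along a solution on $[0,\infty)$, with any triggering rule. Put $M=N(\epsilon_M+2W_M\phi_M)$.*

*1) The error is UUB: $\|e(t)\|^2\le\|e(0)\|^2+CM$ for $t\le1$, and $\|e(t)\|^2\le2CM$ for $t\ge1$.*

*2) Suppose that $\ell\|z_i\|^2\le1$ at each update, and that $\sum z_iz_i^\top\ge\mu I$ over every $m$ consecutive updates, where $\mu>0$. Then there is $\rho<1$, independent of the solution, such that after at least $nm$ updates*

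$$\|\tilde W_i\|\le\rho^n\|\tilde W_i(0)\|+\frac{m\ell\epsilon_M}{1-\rho}.$$

*Proof:* 1) Since $r_i=\epsilon_i-\frac{d}{dt}W_i^\top\phi_i(e_i)$, we have $\int_Ir\,dt\le M$ on every unit interval $I$. By Lemma 1, $I$ contains a point $t'$ with $\|e(t')\|^2\le CM$. Both bounds now follow from (9).

2) We use the standard excitation argument [10]. The matrix $I-\ell z_iz_i^\top$ fixes the vectors orthogonal to $z_i$ and strictly shortens all others. Any $m$ consecutive vectors $z_i$ span the space, so the product of the corresponding matrices has norm less than one. The admissible $m$-tuples form a compact set, so this norm is at most some $\rho<1$. The last term of (15) has norm at most $\ell\epsilon_M/2$. Summing a geometric series gives the bound. ∎

*Remark 3:* Part 1 does not need the inequality $\lambda_{\min}(Q_i)>1+3X_M^2$ used in [1]. The excitation condition in part 2 is absent from the statement in [1], although its proof treats $z_iz_i^\top$ as positive definite. Some such condition is necessary for an ultimate bound independent of the initial weight. The component of $\tilde W_i$ orthogonal to all $p_i$ never changes, and at rest in consensus $p_i\equiv0$. The step-size condition holds for every $\ell\le4$.

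## V. Examples

### A. The HJB Identity

*Example 1:* Equation (12) of [1] is (7) with $u_j^*$ in place of $\hat u_j$. If it is imposed at every network state, it has no solution of the form $V_i^*(e_i)$ when $Q_i>0$.

To see this, fix $j\in\mathcal N_i$ and vary only $\tau_j$ over $(\pi/2+\pi\mathbb Z)^3$. Then $e_i$ is fixed and $Y_j=0$. The only varying term is $-a_{ij}(\nabla_{\delta_i}V_i^*)^\top J_j^{-1}\tau_j$, so $\nabla_{\delta_i}V_i^*\equiv0$ for each $i$. Every term except $\|e_i\|_{Q_i}^2$ then depends on the torques alone. Varying $\omega_i$ gives a contradiction.

Under that reading, the theorem of [1] is vacuous. The same is true if (7) is required from every initial state, because $\hat u_j=u_j^*$ at $t=0$. This is why Theorem 1 is stated for individual solutions. Value functions that depend on more agents, as in [11], are allowed in Remark 2.

### B. The Parameter Restrictions

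If $Q_i=0$, then $V_i^*=0$ and $u_i^*=0$, so bodies at rest never synchronize. If $y_i(0)=\varpi_i=0$, then (6) fails as soon as $e_i$ moves. The next example treats the uniformity of (10) and the value $\varpi_i=1$.

*Example 2:* Take two bodies with $a_{12}=a_{21}=\frac12$, $\alpha_i=1$ and identity matrices $J_i,Q_i,R_i$. Let them rotate about the first axis with opposite states, and put $V_2^*(e)=V_1^*(-e)$. We drop the index of body 1 and treat its vectors as scalars. For $\hat u=0$ and $\beta\in\{0,1\}$, a solution is

$$\tau=\exp(-2t),\qquad \omega=-\frac\tau2,\qquad \sigma=\tan\frac{\tau-\beta}{16}.$$

Here $\delta=\omega+\sigma=:d(\tau)$, with $d\le0$ and $d'<0$ on $[0,1]$. Assumption 1 holds with $X_M=3$. Identity (7) reads $\dot V^*=-\|e\|^2+\|u^*\|^2$, where $u^*=-\frac14\cos^2\tau\,\partial_\tau V^*$. Since $d'\ne0$, the values of $V^*$ and $u^*$ along the curve can be prescribed independently. In both cases below, a cutoff extends $V^*$ to a smooth nonnegative function vanishing at $0$.

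(a) Let $\beta=0$. Near the curve, let $V^*$ depend on $\delta$ alone, with

$$V^*(d(\tau))=\int_0^\tau\frac{d(x)^2+x^2}{2x}\,dx.$$

Then $u^*=0$, and all hypotheses of Theorem 1 hold. If $\kappa=\varpi=0$ and $\gamma>4$, rule (6) gives, on $[t^h,t^{h+1})$,

$$\exp\big(2(t-t^h)\big)-1\le\mathrm{const}\cdot\exp\big((2-\gamma/2)t\big).$$

The inter-event times therefore tend to zero. So the lower bound (10), like the bound (36) in [1], cannot be made uniform on $[0,\infty)$.

(b) Let $\beta=\varpi=1$, $E=e(0)-e$ and $P=\|e(\infty)\|/\|E(\infty)\|$. As time increases, $\|e\|$ decreases and $\|E\|$ increases. Hence $s=\|e\|^2-P^2\|E\|^2$ decreases to $0$, and no further event occurs. Regard $s$ as a function of $\tau$, and prescribe along the curve

$$V^*=1+\int_0^\tau\frac{s(x)}{2x}\,dx,\qquad u^*=P\|E\|.$$

Then Assumption 2 and (7) hold, but $e(\infty)=(d(0),0)\ne0$.

### C. Pairwise Agreement of the Attitudes

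It is asserted without proof in [1] that $\delta\to0$ implies pairwise agreement. This is true for a common gain away from the boundary of the chart, and false in general.

**Proposition 1.** *Suppose that $\alpha_i=\alpha$ and $\|\sigma_i(t)\|\le\bar\sigma<1$ for all $i$ and $t$. If $\delta\to0$, then $\sigma_i-\sigma_j\to0$ and $\omega_i-\omega_j\to0$.*

*Proof:* Put $v_i=\omega_i+\alpha\sigma_i$. Strong connectivity gives $v_i-v_j\to0$. Let $q_i$ be the unit quaternion of $\sigma_i$, with scalar part $\eta_i$. Since $\sigma_i=(q_i-\eta_i)/(1+\eta_i)$ and $q_i^2=2\eta_iq_i-1$,

$$2\dot q_i=q_i\omega_i=q_iv_i+\alpha\,\frac{1-\eta_iq_i}{1+\eta_i}.$$

For $\chi=\frac12\|q_i-q_j\|^2$, the identity $\eta_i/(1+\eta_i)=(1-\|\sigma_i\|^2)/2$ gives

$$2\dot\chi\le\|v_i-v_j\|-\frac{\alpha(\eta_i-\eta_j)^2}{(1+\eta_i)(1+\eta_j)}-\alpha(1-\bar\sigma^2)\chi.$$

Thus $\chi\to0$, and both claims follow. ∎

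*Example 3:* Let $\sigma=(\zeta\cos t,\zeta\sin t,h)$. The angular velocity $\omega=G(\sigma)^{-1}\dot\sigma$ rotates with $\sigma$ about the third axis and is orthogonal to $\sigma$. Its third component is $w=-8\zeta^2/(1+\|\sigma\|^2)^2$, and $\|\omega\|^2=-2w$. If $w<-1$, this motion is torque-free for $J=\operatorname{diag}(1,1,1+1/w)$.

Call $K$ such bodies with equally spaced phases a ring, and take $K$ large. Ring $A$ has $(\zeta,h)=(0.75,-0.65)$ and $w\approx-1.142$. Ring $B$ has $(\zeta,h)=(0.55,-0.35)$ and $w\approx-1.192$. Let $A'$ and $B'$ be their images under the half-turn about the first axis.

For one gain $\alpha\approx0.166$, the vectors $\omega+\alpha\sigma$ of $A$ and $B$ have the same height. Their squared norms are about $2.31$ and $2.40$, respectively. So each vector of $A$ is a convex combination, with positive constant weights, of those of $B$.

The attitudes of $B$ lie strictly inside the pyramid with base $A$ and apex the centroid of $A'$, because $0.55<0.75/1.3$. For a large gain, each vector $\omega+\alpha\sigma$ of $B$ is therefore such a combination of those of $A$ and $A'$.

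Use these weights as $a_{ij}$ and these gains as $\alpha_i$, and do the same symmetrically for $A'$ and $B'$. The graph is strongly connected, $\|\sigma_i\|<1$ and $e\equiv0$, yet the attitudes never agree.

## VI. Conclusion

One cost bound gives both stability and Zeno exclusion for the controller of [1], under the hypotheses used there and three necessary parameter restrictions. The same lemma handles policy iteration with frozen neighbors and the error bound under a bounded critic residual. Like [1], we have assumed the growth bound and the HJB identity. Constructing a value function of the whole network that satisfies the inequality in Remark 2 is a natural next step.
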